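# Fair repair attribute by attribute: a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein barycenter makes multivariate data independent of a binary protected variable with minimal quadratic distortion. Unlike the earlier attribute-by-attribute repair, it reads the whole record to compute each attribute. We determine how much is lost by reading less.

Consider two groups of fixed proportions, with distributions on $[-1,1]^d$, $d\ge2$, at $2$-Wasserstein distance at most $w\le1$. The barycenter has distortion $O(w^2)$. We construct an attribute-by-attribute repair, using a random seed shared by the attributes, that achieves exact joint Statistical Parity with distortion at most $3dw^{2/3}$. This order is optimal in the worst case, even if each repaired attribute may adaptively read any fixed fraction, smaller than one, of the record. With independent seeds, the worst-case distortion of attribute-by-attribute repair is of order $d$ for every $w>0$. We also give matching bounds for approximate parity, for the risk of the original Bayes rule in single-index models, and for smooth densities when fewer than half of the attributes are read. For Gaussian data we find the optimal attribute-by-attribute repair exactly.

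**Keywords:** Fairness in Machine Learning, Optimal Transport, Wasserstein barycenter, lower bounds.

## 1 Introduction

Whoever supplies data to a decision algorithm often has no control over the algorithm. One way to prevent discrimination is then to *repair* the data, so that their distribution is the same in each protected group. Every classifier applied to the repaired data satisfies Statistical Parity. A good repair achieves this while changing the records as little as possible.

Feldman et al. [1] proposed to repair each attribute separately, by matching quantiles. This is simple and scales well, which is why it is still used [2]. However, it equalizes only the marginal distributions. Del Barrio, Gamboa, Gordaliza and Loubes [3] obtained joint parity by transporting whole records to the Wasserstein barycenter. They bounded the resulting classification risk in terms of the transportation cost, and found in experiments that the multivariate repair outperforms that of [1]. Their construction gives up locality, since each repaired attribute depends on all the original ones. So does the last attribute in the sequential method of Johndrow and Lum [4].

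It is natural to ask whether [3] can be improved in this respect. Quantile matching is only one way of treating attributes separately. Another might be jointly fair and nearly as accurate as the barycenter, particularly if each attribute could consult some of the others. We show that joint parity is possible, but at a much higher cost. For exact parity between distributions on $[-1,1]^d$ at distance at most $w\le 1$, with $d\ge2$ and fixed group proportions, the worst-case distortions are as follows.

| Attributes read by each output | Setting | Order of the distortion |
|---|---|---|
| all $d$ | barycenter [3] | $w^2$ |
| $1\le k\le(1-\gamma)d$, with $\gamma>0$ fixed | shared seed | $d\,w^{2/3}$ |
| its own only | independent seeds | $d$ |
| $1\le k<d/2$, with $d$ fixed | shared seed, $C^r$ densities, $r\ge2$ | $w^{r/(r+1)}$ |

In particular, reading $99\%$ of the record is no better in the worst case than reading one attribute, up to a constant factor.

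Later work has characterized optimal fair predictors through barycenters [5, 6] and developed affine repairs for Gaussian data [7]. None of it restricts the attributes that may be read. Zhou and Mareček [8] restrict access to the protected variable instead. We are not aware of earlier lower bounds for the problem studied here. The closest model is the non-interactive simulation of joint distributions [9], in which separate agents try to produce a prescribed joint law. Here the law is free, it must be reached from two different sources, and distortion is charged.

Several of our tools are borrowed. Noise calibrated to a Wasserstein distance is used for privacy in [10]. Our upper bound adds to it a Bernoulli switch modeled on the Random Repair of [3]. Our main lower bound uses secret sharing from random linear codes, as in [11].

Section 2 defines local repairs. Section 3 gives the worst-case bounds, Section 4 treats smooth and Gaussian data, and Section 5 explains how to compute the repair. The remaining proofs are in the Appendix.

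## 2 Local repairs and their distortion

Let $X\in\mathbb R^d$ be the vector of attributes, $S\in\{0,1\}$ the protected variable and $Y\in\{0,1\}$ the label. Write
$$\mu_s=\mathcal L(X\mid S=s),\qquad \pi_s=\mathbb P(S=s)>0,\qquad \pi_*=\min(\pi_0,\pi_1),\qquad e_s=2s-1 .$$
The symbols $\mathbb P_s$ and $\mathbb E_s$ denote conditioning on $S=s$.

A *repair* is a random vector $\tilde X=T(X,S,\omega)\in\mathbb R^d$, where the seed $\omega$ is independent of $(X,S,Y)$. The measurable map $T$ may be designed with full knowledge of $\mu_0$ and $\mu_1$. With $\tilde\mu_s=\mathcal L(\tilde X\mid S=s)$, the repair is *$\varepsilon$-fair* if
$$d_{TV}(\tilde\mu_0,\tilde\mu_1)\le\varepsilon,$$
and *total* if it is $0$-fair. By [3, Theorem 2.2], being $\varepsilon$-fair means that no classifier predicts $S$ from $\tilde X$ with Balanced Error Rate below $(1-\varepsilon)/2$. The *distortion* is
$$D=\pi_0D_0+\pi_1D_1,\qquad D_s=\mathbb E_s\|\tilde X-X\|^2 .$$

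**Definition 2.1.** A repair is *$k$-local* if, for every $j$, the value $\tilde X_j$ is computed by a procedure that knows $S$ and $\omega$, reads $X_j$, and then reads at most $k-1$ other attributes. Each of these may be chosen in the light of everything seen before.

A repair is *uncoordinated* if $\tilde X_j=T_j(X_j,S,\omega_j)$ with independent seeds $\omega_1,\dots,\omega_d$.

The repair of [1] is uncoordinated, and every uncoordinated repair is $1$-local. Let $\Delta_k(\mu_0,\mu_1;\varepsilon)$ be the infimum of $D$ over $k$-local $\varepsilon$-fair repairs. Define $\Delta_{\rm unc}(\mu_0,\mu_1;\varepsilon)$ likewise for uncoordinated repairs. Every repair is $d$-local, so the barycenter gives
$$\Delta_d(\mu_0,\mu_1;0)=\min_\mu\sum_s\pi_sW_2^2(\mu_s,\mu)=\pi_0\pi_1W_2^2(\mu_0,\mu_1). \tag{2.1}$$

Let $Q=[-1,1]^d$, and let $\mathcal P(w)$ be the set of pairs of distributions on $Q$ with $W_2(\mu_0,\mu_1)\le w$. For such pairs, we may project $\tilde X$ onto $Q$ coordinate by coordinate. This preserves locality and fairness and does not increase the distortion. We use the convention $w/0=\infty$.

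## 3 Removing disparate impact with a local repair

### 3.1 Total repair

A shared seed turns any local repair into a total one.

**Lemma 3.1.** *Let $X'$ be a $k$-local repair with conditional laws $\mu_0',\mu_1'$, and suppose that $\tau=d_{TV}(\mu_0',\mu_1')>0$. Add to the seed independent variables*
$$B\sim\mathcal B\Big(\frac{\tau}{1+\tau}\Big),\qquad Z_s\sim\frac{(\mu'_{1-s}-\mu'_s)_+}{\tau},\quad s=0,1 .$$
*Then $\tilde X=(1-B)X'+BZ_S$ is a $k$-local total repair.*

*Proof.* No further attribute is read. In group $s$ the law of $\tilde X$ is
$$\frac{\mu_s'+(\mu'_{1-s}-\mu'_s)_+}{1+\tau}=\frac{\mu'_0\vee\mu'_1}{1+\tau},$$
which does not depend on $s$. ∎

Random Repair [3] switches between a record and its transported version. Here the switch leads to a synthetic record, drawn where the other group has excess mass. We will apply the lemma to $X'=X+hG$, with $G$ a standard Gaussian vector. The next theorem shows that this construction has the best possible worst-case order.

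**Theorem 3.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds. If $d\ge2$, $1\le k\le(1-\gamma)d$, $0<w\le1$ and $0\le\varepsilon\le1/2$, then*
$$c_\gamma\pi_*\,d\min\Big\{w^{2/3},\frac{w^2}{\varepsilon^2}\Big\}\le\sup_{\mathcal P(w)}\Delta_k(\mu_0,\mu_1;\varepsilon)\le\sup_{\mathcal P(w)}\Delta_1(\mu_0,\mu_1;\varepsilon)\le3d\min\Big\{w^{2/3},\frac{w^2}{\varepsilon^2}\Big\}.$$

Taking $\gamma=1/d$ shows that, in fixed dimension, the exponent of total repair is $2/3$ for every $k\le d-1$. By (2.1), it jumps to $2$ at $k=d$.

The dependence on the dimension is also sharp. At $w=1$ the barycenter has distortion at most $1/4$. A local repair may then need distortion of order $d$, which is the cost of erasing the record.

### 3.2 Repair without a shared seed

The cube-root regime is due entirely to the shared seed.

**Theorem 3.3.** *There is a universal $c>0$ such that, for $d\ge2$, $0<w\le1$ and $0\le\varepsilon\le1/2$,*
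$$c\,\pi_*\,d\min\Big\{1,\frac{w^2}{\varepsilon^2}\Big\}\le\sup_{\mathcal P(w)}\Delta_{\rm unc}(\mu_0,\mu_1;\varepsilon)\le d\min\Big\{1,\frac{w^2}{\varepsilon^2}\Big\}.$$

The upper bound comes from adding white noise or from erasing the record, and neither operation uses $S$. So, up to a constant, no refinement of the method of [1] beats these two operations in the worst case.

### 3.3 Classification risk

In [3], distortion serves as a bound on the loss of accuracy. We now show that locality affects the accuracy itself. Suppose that $\mathbb P(Y=1\mid X=x,S=s)=\eta(x)$, and let $g_B=\mathbf 1_{\{\eta>1/2\}}$. As in [3, Lemma 4.4], we apply $g_B$ to the repaired data. The resulting loss is
$$\Lambda(\eta)=\mathbb P(g_B(\tilde X)\ne Y)-\mathbb P(g_B(X)\neq Y)=\mathbb E\big[|2\eta(X)-1|\,\mathbf 1_{\{g_B(\tilde X)\ne g_B(X)\}}\big]. \tag{3.1}$$
On the event in (3.1), $|2\eta(X)-1|\le2|\eta(X)-\eta(\tilde X)|$. Hence the barycenter has $\Lambda(\eta)\le2\sqrt D\le w$ for every $1$-Lipschitz $\eta$.

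Let $\mathcal H$ be the class of single-index functions $\eta(x)=\Psi(\langle\theta,x\rangle)$, where $\|\theta\|\le1$ and $\Psi:\mathbb R\to[0,1]$ is $1$-Lipschitz. It contains the logistic models whose slope has norm at most $4$.

**Theorem 3.4.** *Under the assumptions of Theorem 3.2,*
$$c_\gamma\pi_*\min\Big\{\sqrt w,\frac w\varepsilon\Big\}\le\sup_{\mathcal P(w)}\ \inf_{\tilde X}\ \sup_{\eta\in\mathcal H}\Lambda(\eta)\le2\min\Big\{\sqrt w,\frac w\varepsilon\Big\},$$
*where the infimum is over $k$-local $\varepsilon$-fair repairs. The upper bound is achieved with $k=1$. The lower bound uses only functions $\eta$ of a single attribute.*

For uncoordinated total repairs, even retraining the classifier does not help. Let $\mathcal E(\tilde X)$ be the Bayes risk from $\tilde X$ minus the Bayes risk from $(X,S)$. This is the quantity considered in [3, Theorem 4.3].

**Proposition 3.5.** *For every $d\ge2$ and $w>0$ there is a pair in $\mathcal P(w)$, with smooth positive densities on $Q$, having the following property. For every uncoordinated total repair, and for all indices $i$ except at most one, the model $\eta(x)=(1+x_i)/2$ on $Q$ gives $\mathcal E(\tilde X)\ge\pi_1/8$.*

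**Remark 3.6.** With a shared seed, the classifier has to be kept fixed in Theorem 3.4. For finitely supported data, the private simultaneous messages protocols of [12, 13] produce one message per attribute, and these messages reveal the barycenter repair and nothing else. They do not resemble the original record, but an unrestricted retrained classifier could decode them.

## 4 Local repair of regular distributions

### 4.1 Smooth densities

The distributions used for Theorem 3.2 have discrete attributes. When $k<d/2$, the exponent $2/3$ also occurs for densities close to uniform, and no finite degree of smoothness brings the exponent up to $1$.

Let $\nu$ be the uniform law on $Q$. Let $\mathcal P_r(w)\subset\mathcal P(w)$ consist of the pairs whose densities with respect to $\nu$ are $C^r$, take values in $[1/2,3/2]$, and have all partial derivatives of orders $1,\dots,r$ bounded by $1$.

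**Theorem 4.1.** *Let $r\ge2$ be an integer and let $1\le k<d/2$. There are $c,C>0$, depending only on $d$ and $r$, such that for $0<w\le1$,*
$$c\,\pi_*\,w^{r/(r+1)}\le\sup_{\mathcal P_r(w)}\Delta_k(\mu_0,\mu_1;0)\le C\,w^{r/(r+1)} .$$

We do not determine the exponent for smooth densities when $d/2\le k<d$. This range includes $1$-local repair in the plane.

### 4.2 Gaussian data

For Gaussian groups, the best $1$-local repair can be found exactly. For a symmetric matrix $H$, write $H=H_+-H_-$ for its decomposition into positive and negative parts.

**Theorem 4.2.** *Let $\mu_s=N(\bar x_s,\Sigma_s)$, with $\Sigma_s$ positive definite. Then*
$$\Delta_1(\mu_0,\mu_1;0)=\pi_0\pi_1\|\bar x_0-\bar x_1\|^2+\min_{A_0,A_1}\Big\{\sum_{s,j}\pi_s(1-a_{s,j})^2(\Sigma_s)_{jj}+\pi_0\operatorname{tr}H_++\pi_1\operatorname{tr}H_-\Big\},$$
*where $A_s=\operatorname{diag}(a_{s,1},\dots,a_{s,d})$ and $H=A_1\Sigma_1A_1-A_0\Sigma_0A_0$. For a minimizing pair $A_0,A_1$, an optimal repair is*
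$$\tilde X=\pi_0\bar x_0+\pi_1\bar x_1+A_S(X-\bar x_S)+N_S,$$
*with $N_0\sim N(0,H_+)$ and $N_1\sim N(0,H_-)$ taken from the seed.*

Thus nonlinear maps are of no use here. The covariance mismatch is paid for linearly, whereas the barycenter pays quadratically.

**Example 4.3.** Take $d=2$, $\pi_0=\pi_1=1/2$, zero means, unit variances and correlation $e_s\rho$ in group $s$, where $0<\rho<1$. Since $\operatorname{tr}(H_++H_-)\ge2H_{12}$, the expression in braces is at least
$$\frac12\sum_s\big[(1-a_{s,1})^2+(1-a_{s,2})^2+2\rho\,a_{s,1}a_{s,2}\big].$$
This convex function is minimized when every $a_{s,j}$ equals $1/(1+\rho)$, and the inequality is then an equality. Therefore
$$\Delta_1=\frac{2\rho}{1+\rho},\qquad \Delta_2=1-\sqrt{1-\rho^2}.$$
At $\rho=0.1$, the best attribute-by-attribute total repair costs more than $36$ times as much as the barycenter.

For equicorrelated Gaussian groups, a second attribute restores the quadratic order, and we can compute the remaining price.

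**Theorem 4.4.** *Fix $2\le k\le d$ and $\pi_0=\pi_1=1/2$. Let $K$ be the $d\times d$ matrix with zeros on the diagonal and ones elsewhere, and let $\mu_s=N(0,I+e_s\rho K)$. Then*
$$\lim_{\rho\downarrow0}\frac{\Delta_k(\mu_0,\mu_1;0)}{\Delta_d(\mu_0,\mu_1;0)}=\frac{d-1}{k-1}.$$

## 5 Computational aspects

The total repair behind Theorem 3.2 requires neither a transport plan nor the value of $\tau$. Let $f_s$ be the density of $\mu_s*N(0,h^2I)$. For a record in group $s$, repeat the following steps until an output is produced.

1. With probability $1/2$, output $X+hG$.
2. Otherwise, draw $Z\sim f_{1-s}$ and output it with probability $(1-f_s(Z)/f_{1-s}(Z))_+$.

A round ends in step 1 with probability $1/2$ and in step 2 with probability $\tau/2$. The output therefore has the law given by Lemma 3.1, and at most two rounds are needed on average. No decision depends on $X$, so all decisions can be stored in the seed.

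For empirical measures with $n_0$ and $n_1$ points, $f_s$ is a kernel density estimate and a round costs $O((n_0+n_1)d)$ operations. Parity then holds exactly for these empirical measures, with probabilities taken over the seed.

## 6 Appendix

### Proof of the upper bounds in Theorems 3.2, 3.3 and 3.4

Pinsker's inequality gives $d_{TV}(N(x,h^2I),N(y,h^2I))\le\|x-y\|/(2h)$. Integrating against an optimal coupling shows that the uncoordinated repair $X'=X+hG$ satisfies
$$\tau\le\frac{w}{2h},\qquad D=dh^2,\qquad \Lambda(\eta)\le2\,\mathbb E|\langle\theta,hG\rangle|\le2h\quad(\eta\in\mathcal H).$$
If $\varepsilon>0$, the choice $h=w/(2\varepsilon)$ gives the bounds that involve $\varepsilon$. The constant repair $\tilde X=0$ has $D\le d$.

For a total repair, apply Lemma 3.1 to $X'$; if $\tau=0$, there is nothing to do. The switch occurs with probability at most $\tau$. After projection onto $Q$,
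$$D\le dh^2+4d\tau\le dh^2+2dw/h,$$
which equals $3dw^{2/3}$ at $h=w^{1/3}$. Without projection, (3.1) gives $\Lambda(\eta)\le2h+w/(2h)$, which equals $2\sqrt w$ at $h=\sqrt w/2$. ∎

### Construction for the lower bounds

We divide the record into two blocks, $X=(U,V)$. The block $V$ encodes a secret, which specifies one coordinate of $U$ and a direction. The two groups are biased in opposite directions at that coordinate. The procedures that repair $U$ cannot learn the secret, but a classifier can decode it from the repaired record. The repair must therefore either blur a constant fraction of $U$ or, with small probability, corrupt a constant fraction of $V$.

**Lemma 6.1.** *For every $\gamma\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Whenever $d\ge2$ and $1\le k\le(1-\gamma)d$, there are integers $m\ge\kappa d$, $n=d-m\ge1$ and $2\le q\le1/\kappa$, and laws $\lambda_a$ on $\{0,\frac1q,\dots,\frac{q-1}q\}^n$ indexed by $a\in\{1,\dots,m\}\times\{-1,1\}$, such that:*

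*(i) the marginal of $\lambda_a$ on any $k-1$ coordinates does not depend on $a$;*

*(ii) for $a\ne a'$, the supports of $\lambda_a$ and $\lambda_{a'}$ are at Hamming distance at least $\kappa d$.*

*Proof.* Fix a prime $q$ with $q^{\gamma/8}\ge4$, and set
$$m=\lceil\gamma d/4\rceil,\qquad \ell=\lceil(1-\gamma/4)n\rceil,\qquad \ell'=\lceil\log_q(2m)\rceil .$$
There is $d_0=d_0(\gamma)$ such that, for $d\ge d_0$,
$$n\ge d/2,\qquad k\le(1-\gamma/2)n,\qquad \ell+\ell'\le(1-3\gamma/16)n .$$
Choose a matrix $M=(M_1\,|\,M_2)$ uniformly from $\mathbb F_q^{n\times(\ell+\ell')}$, where $M_1$ has $\ell$ columns.

The probability that some $k$ rows of $M_1$ are dependent is at most $2^nq^{k-\ell}\le8^{-n}$. The probability that $Mz$ has Hamming weight at most $\gamma n/16$ for some $z\ne0$ is at most
$$q^{\ell+\ell'}\cdot2^nq^{\gamma n/16}\cdot q^{-n}\le2^nq^{-\gamma n/8}\le2^{-n}.$$
Fix $M$ for which neither event occurs.

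Identify the indices $a$ with distinct vectors of $\mathbb F_q^{\ell'}$, and identify $i\in\mathbb F_q$ with $i/q$. Let $\lambda_a$ be the law of $M_1z+M_2a$, with $z$ uniform on $\mathbb F_q^\ell$. Any $k$ coordinates are then uniform, and distinct supports are at distance at least $\gamma d/32$.

For $d<d_0$, take instead $m=1$ and $q=2$. Let $\lambda_{(1,1)}$ and $\lambda_{(1,-1)}$ be uniform on the vectors with an even and an odd number of nonzero entries, respectively. Property (i) holds because $k-1\le d-2=n-1$, and the two supports are disjoint.

Both cases are covered by $\kappa=\min\{\gamma/32,1/q,1/d_0\}$, where $q$ is the prime chosen first. ∎

**Lemma 6.2.** *In the setting of Lemma 6.1, let $h,t\in(0,1]$. There is a pair in $\mathcal P(2th)$ such that, for every $k$-local $\varepsilon$-fair repair, there are numbers $\alpha,\beta\ge0$ satisfying:*

*(a) $\varepsilon\ge t(1-\alpha)-\beta$;*

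*(b) $3\varepsilon\ge t(1-\alpha-\beta)$, if the repair is uncoordinated;*

*(c) $D\ge\frac1{12}\pi_*\kappa^3d\,(h^2\alpha^3+\beta)$;*

*(d) $\sup_{\eta\in\mathcal H}\Lambda(\eta)\ge\frac18\pi_*\kappa^3\max\{h\alpha^2,\beta\}$.*

*Proof.* Let $\operatorname{sgn}u=1$ for $u>0$ and $\operatorname{sgn}u=-1$ otherwise. Let $\nu_h$ be the uniform law on $[-h,h]^m$.

In group $s$, draw $(J,\sigma)$ uniformly from $\{1,\dots,m\}\times\{-1,1\}$. Given $(J,\sigma)$, draw independently
$$V\sim\lambda_{(J,\sigma)},\qquad U\sim\big(1+e_st\sigma\operatorname{sgn}u_J\big)\,\nu_h(du).$$
Let $\mu_s$ be the law of $(U,V)$. Averaging over $\sigma$ shows that $U\sim\nu_h$ in each group.

Given $(J,\sigma)$, the distribution function of $U_J$ differs from the uniform one by at most $t/2$. The monotone map to the uniform law on $[-h,h]$ therefore moves $U_J$ by at most $th$. Applying this map in both groups, and leaving the other attributes unchanged, gives $W_2(\mu_0,\mu_1)\le2th$.

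To decode $v\in\mathbb R^n$, first round each coordinate to the alphabet of Lemma 6.1, using the $q-1$ midpoints as thresholds. Then choose a nearest point, in Hamming distance, in the union of the supports. Let $(\hat J(v),\hat\sigma(v))$ be the index of that support. Define
$$\alpha_s=\frac1m\sum_{j=1}^m\mathbb P_s(\operatorname{sgn}\tilde U_j\ne\operatorname{sgn}U_j),\qquad\beta_s=\mathbb P_s\big((\hat J(\tilde V),\hat\sigma(\tilde V))\ne(J,\sigma)\big),$$
and put $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_0+\beta_1$.

*(a)* Fix $s$, $j$, the seed and the value $u$ of $U$. The procedure for $\tilde U_j$ reads at most $k-1$ coordinates of $V$. Each possible sequence of questions and answers is an event prescribing the values of at most $k-1$ given coordinates. By (i), its probability does not depend on $(J,\sigma)$. Hence
$$\phi_{s,j}(u)=\mathbb E_s[\operatorname{sgn}\tilde U_j\mid U=u,J,\sigma]$$
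does not depend on $(J,\sigma)$.

Put $b_{s,j}=\int\phi_{s,j}(u)\operatorname{sgn}u_j\,d\nu_h$. Since $U\sim\nu_h$, the average of $b_{s,j}$ over $j$ is $1-2\alpha_s$. It follows that
$$\mathbb E_s[\sigma\operatorname{sgn}\tilde U_J]=\frac1{2m}\sum_{j,\sigma}\int\sigma\,\phi_{s,j}(u)\,(1+e_st\sigma\operatorname{sgn}u_j)\,d\nu_h=e_st(1-2\alpha_s).$$
The function $F(u,v)=\hat\sigma(v)\operatorname{sgn}u_{\hat J(v)}$ takes the values $\pm1$. When decoding succeeds, $F(\tilde X)=\sigma\operatorname{sgn}\tilde U_J$. Thus
$$2\varepsilon\ge\mathbb E_1F(\tilde X)-\mathbb E_0F(\tilde X)\ge2t(1-\alpha)-2\beta .$$

*(b)* Put $p_{s,j}=\mathbb E_s\operatorname{sgn}\tilde U_j$. Fairness gives $|p_{1,j}-p_{0,j}|\le2\varepsilon$. For an uncoordinated repair, $\tilde U$ and $\tilde V$ are independent given $(J,\sigma,S)$, and
$$\mathbb E_s[\operatorname{sgn}\tilde U_j\mid J,\sigma]=p_{s,j}+\mathbf 1_{\{j=J\}}e_st\sigma b_{s,j}.$$
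Let $F'(u,v)=\hat\sigma(v)\big(\operatorname{sgn}u_{\hat J(v)}-p_{0,\hat J(v)}\big)$, so that $|F'|\le2$. With $\hat J$ and $\hat\sigma$ evaluated at $\tilde V$,
$$\mathbb E_sF'(\tilde X)=\mathbb E_s\big[\hat\sigma\,(p_{s,\hat J}-p_{0,\hat J})\big]+e_st\,\mathbb E_s\big[\hat\sigma\sigma\mathbf 1_{\{\hat J=J\}}b_{s,J}\big].$$
The first term is zero for $s=0$, and at least $-2\varepsilon$ for $s=1$. Since $|b_{s,j}|\le1$, the last expectation is at least $1-2\alpha_s-2\beta_s$. Therefore
$$4\varepsilon\ge\mathbb E_1F'(\tilde X)-\mathbb E_0F'(\tilde X)\ge-2\varepsilon+2t(1-\alpha-\beta).$$

*(c)* The variable $|U_j|$ is uniform on $[0,h]$. For any event $E$ with $\mathbb P_s(E)=p$, we thus have
$$\mathbb E_s[|U_j|\mathbf 1_E]\ge hp^2/2,\qquad\mathbb E_s[U_j^2\mathbf 1_E]\ge h^2p^3/3. \tag{6.1}$$
A change of sign forces $|\tilde U_j-U_j|\ge|U_j|$. Jensen's inequality then gives $\mathbb E_s\|\tilde U-U\|^2\ge mh^2\alpha_s^3/3$.

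By (ii), a decoding failure requires at least $\kappa d/2$ coordinates of $\tilde V$ to be rounded to a wrong symbol. Each of them has moved by at least $1/(2q)\ge\kappa/2$. Hence $\mathbb E_s\|\tilde V-V\|^2\ge\kappa^3d\beta_s/8$. To conclude, use $D\ge\pi_*(D_0+D_1)$ and $\alpha_0^3+\alpha_1^3\ge\alpha^3/4$.

*(d)* Let $\eta_{j,b}(x)$ be $(1+x_j-b)/2$, truncated to $[0,1]$. This function belongs to $\mathcal H$. Its Bayes rule is $\mathbf 1_{\{x_j>b\}}$, and $|2\eta_{j,b}(x)-1|=\min\{1,|x_j-b|\}$.

In some group, some coordinate $j$ of $U$ changes sign with probability at least $\alpha/2$. By (3.1) and (6.1), $\Lambda(\eta_{j,0})\ge\pi_*h\alpha^2/8$.

In some group, some coordinate $j$ in the block $V$ is wrongly rounded with probability at least $\kappa\beta/4$. It crosses one particular midpoint $b$ with probability at least $\kappa\beta/(4q)$. Its original value is at distance at least $1/(2q)$ from $b$, so $\Lambda(\eta_{j,b})\ge\pi_*\kappa^3\beta/8$. ∎

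### Proof of the lower bounds in Theorems 3.2, 3.3 and 3.4

We apply Lemma 6.2 with $h=w/(2t)$, so that the pair belongs to $\mathcal P(w)$. If $t\ge2\varepsilon$, part (a) gives
$$\alpha\ge1/4\qquad\text{or}\qquad\beta\ge t/4. \tag{6.2}$$

For Theorem 3.2, take $t=\max\{2\varepsilon,w^{2/3}\}$. Then
$$h^2=\min\Big\{\frac{w^2}{16\varepsilon^2},\frac{w^{2/3}}4\Big\}\le t.$$
By (6.2), $h^2\alpha^3+\beta\ge h^2/64$, and (c) gives the result.

For Theorem 3.4, take $t=\max\{2\varepsilon,\sqrt w\}$. Then $h=\min\{w/(4\varepsilon),\sqrt w/2\}\le t$. By (6.2), $\max\{h\alpha^2,\beta\}\ge h/16$, and (d) gives the result.

For Theorem 3.3, use $k=1$ and $\gamma=1/2$. If $\varepsilon>1/6$, the result follows from Theorem 3.2, because
$$\min\{w^{2/3},w^2/\varepsilon^2\}\ge w^2\ge w^2/(36\varepsilon^2).$$
If $\varepsilon\le1/6$, take $t=\max\{6\varepsilon,w\}$, so that $h=\min\{w/(12\varepsilon),1/2\}$. Part (b) gives $\alpha+\beta\ge1/2$. Again $h^2\alpha^3+\beta\ge h^2/64$, and (c) applies. ∎

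### Proof of Proposition 3.5

Take $\mu_0=\nu$ and $\mu_1=(1+t\sum_{i<j}x_ix_j)\nu$. Choose $0<t\le d^{-2}$ small enough that $W_2(\mu_0,\mu_1)\le w$.

Let $P$ be the law of $(X,\tilde X)$ when $X\sim\nu$ is repaired with the maps of group $1$. Under $P$, the pairs $(X_j,\tilde X_j)$ are independent. Set $\zeta_j=\mathbb E_P[X_j\mid\tilde X_j]$, which is centered and bounded by $1$.

The law $\tilde\mu_1$ has density $1+t\sum_{i<j}\zeta_i\zeta_j$ with respect to the law of $\tilde X$ under $P$. These two laws have the same one-dimensional marginals. Moreover $\tilde\mu_1=\tilde\mu_0$ is a product measure, so the two laws coincide. Consequently
$$0=\mathbb E_P\Big(\sum_{i<j}\zeta_i\zeta_j\Big)^2=\sum_{i<j}\mathbb E_P\zeta_i^2\;\mathbb E_P\zeta_j^2,$$
and at most one $\zeta_j$ is nonzero.

If $\zeta_i=0$, Bayes' formula gives
$$\big|\mathbb E_1[X_i\mid\tilde X]\big|=t\,\mathbb E_P[X_i^2\mid\tilde X_i]\,\Big|\sum_{j\ne i}\zeta_j\Big|\le t .$$
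For $\eta(x)=(1+x_i)/2$, every classifier based on $\tilde X$ then has error at least $(1-t)/2$ in group $1$. The Bayes error from $X$ is $1/4$ in each group. Hence $\mathcal E(\tilde X)\ge\pi_1(1-2t)/4\ge\pi_1/8$. ∎

### Proof of Theorem 4.1

All constants in this proof depend only on $d$ and $r$.

*Upper bound.* Lemma 3.1 with $X'=X$ gives $D\le4d\,d_{TV}(\mu_0,\mu_1)$. It remains to bound the total variation distance by $Cw^{r/(r+1)}$. Inequalities of this type are known [14], and we include a proof for the cube.

Let $f$ be the difference of the two densities. Divide $Q$ into equal cubes $R$ of side $\delta$. On each cube, $f$ is within $C\delta^r$ of a polynomial $P_R$ of degree less than $r$. Fix a Lipschitz function on the unit cube that is positive inside, zero on the boundary and bounded by $1$. Let $\chi_R$ be its rescaled copy on $R$, and put
$$g=\sum_R\chi_R\,P_R\big/\sup_R|P_R|,$$
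omitting the cubes where $P_R=0$.

By equivalence of norms on polynomials of degree less than $r$, and by scaling, $g$ is $C/\delta$-Lipschitz and $\int_RgP_R\,d\nu\ge c\int_R|P_R|\,d\nu$. Also $|g|\le1$. Therefore
$$\int|f|\,d\nu\le C\Big(\int fg\,d\nu+\delta^r\Big)\le C\Big(\frac w\delta+\delta^r\Big).$$
Take $\delta$ of order $w^{1/(r+1)}$.

*Lower bound.* Let $N$ be the least positive multiple of $\pi$ with $2N^{-r-1}\le w$. Put $t=N^{-r}$, so that $t\ge cw^{r/(r+1)}$, and define
$$F(x)=\sin(Nx_1)\,x_2\cdots x_d,\qquad\mu_0=\nu,\qquad\mu_1=(1+tF)\nu .$$
Monotone transport of $x_1$, with the other coordinates fixed, gives $W_2(\mu_0,\mu_1)\le2t/N\le w$. The pair belongs to $\mathcal P_r(w)$.

Consider a $k$-local total repair with values in $Q$, and write $\xi=\tilde X-X$. Let $\mathbb E^s$ denote expectation when $X\sim\nu$ is repaired with the maps of group $s$. By Taylor's formula,
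$$\prod_{j\ge2}\tilde X_j=\prod_{j\ge2}X_j+\sum_{j\ge2}\xi_j\prod_{i\ne1,j}X_i+R_2,\qquad|R_2|\le\frac d2\|\xi\|^2 .$$

Multiply this identity by $\sin(N\tilde X_1)$. Every resulting term, except the remainder, has zero expectation under $\mathbb E^s$. To see this for the term indexed by $j$, condition on the seed and on everything read for outputs $1$ and $j$. At most $2k<d$ attributes have been read, including $X_1$ and $X_j$. The unread attributes remain independent and centered, and at least one of them occurs in the product. For the first term, condition in the same way on the seed and on what is read for output $1$. Hence
$$|\mathbb E^sF(\tilde X)|\le\tfrac d2\,\mathbb E^s\|\xi\|^2 .$$

We have $\mathbb E^0\|\xi\|^2=D_0$ and $\mathbb E^1\|\xi\|^2\le2D_1$. The function $F$ is $N\sqrt d$-Lipschitz on $Q$, and $\int F^2d\nu=c_d:=3^{1-d}/2$. Since $\tilde\mu_0=\tilde\mu_1$,
$$\tfrac d2D_0\ge\mathbb E^0F(\tilde X)=\mathbb E^1F(\tilde X)+t\,\mathbb E^1[F(\tilde X)F(X)]\ge-dD_1+t\big(c_d-N\sqrt{2dD_1}\big).$$
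Thus either $D_1\ge c_d^2/(8dN^2)$ or $D_0+D_1\ge c_dt/(2d)$. As $r\ge2$, we have $N^{-2}\ge t$, and both alternatives give $D\ge c\pi_*t$. ∎

### Proof of Theorem 4.2

Consider a $1$-local total repair of finite distortion, and let $\bar x$ be the common mean of the output. The means contribute
$$\sum_s\pi_s\|\bar x-\bar x_s\|^2\ge\pi_0\pi_1\|\bar x_0-\bar x_1\|^2$$
to $D$. We may now center $X$ and $\tilde X$ within each group.

In group $s$, the variable $X_j-\frac{(\Sigma_s)_{ij}}{(\Sigma_s)_{ii}}X_i$ is centered and independent of $(X_i,\omega)$, hence of $\tilde X_i$. Setting $a_{s,i}=\mathbb E_s[\tilde X_iX_i]/(\Sigma_s)_{ii}$, we obtain
$$\mathbb E_s[\tilde XX^\top]=A_s\Sigma_s .$$
So $\tilde X-A_sX$ is uncorrelated with $X$ in group $s$. If $\Gamma_s\succeq0$ is its covariance, the centered distortion equals
$$\sum_s\pi_s\Big[\sum_j(1-a_{s,j})^2(\Sigma_s)_{jj}+\operatorname{tr}\Gamma_s\Big].$$

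Equality of the two output covariances reads $\Gamma_0-\Gamma_1=H$. Let $P_+$ be the orthogonal projection onto the range of $H_+$. Then
$$\operatorname{tr}\Gamma_0\ge\operatorname{tr}(P_+\Gamma_0)\ge\operatorname{tr}(P_+H)=\operatorname{tr}H_+ .$$
Similarly, $\operatorname{tr}\Gamma_1\ge\operatorname{tr}H_-$. This proves the lower bound.

The minimum over $A_0,A_1$ exists because the expression is continuous and coercive. The stated repair is $1$-local and gives the same Gaussian law in both groups. It achieves equality at every step above. ∎

### Proof of Theorem 4.4

The two covariance matrices commute, so (2.1) gives
$$\Delta_d=\tfrac14\big\|(I+\rho K)^{1/2}-(I-\rho K)^{1/2}\big\|_F^2\sim\tfrac14\rho^2d(d-1).$$
The implicit constants below depend only on $d$ and $k$.

*Upper bound.* Use the seed to choose a random matrix $L$. In each row, choose $k-1$ off-diagonal positions uniformly, give them the value $(d-1)/(k-1)$, and set the other entries to zero. Then $\mathbb EL=K$. The repair $X'=(I-e_S\rho L/2)X$ is $k$-local, with distortion
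$$\frac{\rho^2}4\,\frac{d(d-1)^2}{k-1}+O(\rho^3).$$
Its density in group $s$ is $f(e_s\rho,\cdot)$. Here $f(u,\cdot)$ is the finite mixture, over $L$, of the centered Gaussian densities with covariances
$$C_L(u)=(I-uL/2)(I+uK)(I-uL/2)^\top .$$
Since $C_L(0)=I$ and $\mathbb E\,C_L'(0)=0$, we have $\partial_uf(0,x)=0$. For small $|u|$, we also have $|\partial_u^3f(u,x)|\le Ce^{-\|x\|^2/4}$. The even terms cancel in Taylor's formula, leaving
$$|f(\rho,x)-f(-\rho,x)|\le C\rho^3e^{-\|x\|^2/4}.$$
In Lemma 3.1, therefore, both $\tau$ and $\tau\,\mathbb E\|Z_s\|^2$ are $O(\rho^3)$. Making the repair total adds only $O(\rho^3)$ to its distortion.

*Lower bound.* By the upper bound, it suffices to consider total repairs with $D=O(\rho^2)$. Write $\xi=\tilde X-X$. We may assume that each procedure reads exactly $k$ distinct attributes. Let $\mathcal F_j$ be generated by the seed and by what is read for output $j$.

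Suppose that $i$ attributes have been read in group $s$, and that their sum is $z$. Each unread attribute is then conditionally Gaussian, with mean $e_s\rho z/(1+(i-1)e_s\rho)$ and a variance depending only on $i$ and $e_s\rho$. Thus, however the indices are chosen, the sequence of values read has the law of $(X_1,\dots,X_k)$.

It follows that $\mathbb E_s[(KX)_j\mid\mathcal F_j]$ is the sum of the last $k-1$ values read, plus $O(\rho)$ times the sum of all $k$ values. Its second moment is $k-1+O(\rho)$. Since $\xi_j$ is $\mathcal F_j$-measurable, the Cauchy–Schwarz inequality gives
$$|\mathbb E_s\langle\xi,KX\rangle|\le\sqrt{D_s\,d\,(k-1+O(\rho))}.$$

Now $\mathbb E_s[X^\top KX]=e_s\rho\,d(d-1)$, whereas $\mathbb E_s[\tilde X^\top K\tilde X]$ does not depend on $s$. Expanding the latter and using $\sqrt{D_0}+\sqrt{D_1}\le2\sqrt D$, we obtain
$$2\rho\,d(d-1)\le4\sqrt{D\,d\,(k-1+O(\rho))}+2(d-1)D .$$
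The last term is $O(\rho^2)$. Hence
$$D\ge(1-O(\rho))\,\frac{\rho^2}4\,\frac{d(d-1)^2}{k-1},$$
which matches the upper bound. ∎
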